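# On k-Anonymity and the Implicit Dimensionality of Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The curse of dimensionality for k-anonymity was established for independent attributes. For correlated attributes it is expected to depend on an "implicit dimensionality", which the original analysis left undefined. We identify this quantity for all log-concave distributions, with arbitrary covariance. Suppose that $N\ge 2k$ records are drawn independently from such a distribution, and let $v$ be the fraction of the variance in the first $\lfloor\log_2(N/k)\rfloor$ principal components. We consider every release in which an adversary who holds the original table cannot link a published row to any individual with probability above $1/k$. Utility is the fraction of a record's variance that can be recovered from its row. We prove that the best possible fraction lies between $c(1/k+v)$ and $C(1/k+v\log(e/v))$, where $c$ and $C$ are absolute constants. Gaussian data attain the lower end, and exponential data show that the logarithm is necessary. Ordinary k-anonymous grouping achieves the lower end, so no such release, including one based on perturbation, gains more than a factor $O(\log(e/v))$ over grouping. The proof rests on a dimension-free bound for all moments of the Hessian of the moment potential of a smooth log-concave measure.

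## 1 Introduction

Tables of personal data often have hundreds of attributes, and any of them may be known to someone who wants to identify a record. Aggarwal [1] showed that k-anonymity [25] breaks down in this setting. When the attributes are independent and their number grows, the members of an anonymous group become as far apart as arbitrary records.

Real attributes are correlated. It is argued in [1], with experimental support, that the conclusion should persist with an *implicit dimensionality* in place of the number of attributes. That quantity is not defined there. The same paper asks whether the curse depends on the method of protection. Two families of methods are at issue:

- *Grouping* methods partition the table into groups of at least $k$ records and publish a summary of each group. The summary may be a box [19, 25], a centroid [10], or condensed statistics [3].
- *Perturbation* methods publish a randomized version of each record [4]. It is conjectured in [1] that they may be more effective in high dimensions. Additive noise was later found to suffer from a curse of its own [2].

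We address both questions for log-concave distributions, measuring utility by the squared error on individual records. This class contains all Gaussian distributions, uniform distributions on convex bodies, and products of exponential or logistic variables. It is closed under linear maps and independent sums, so it allows arbitrary covariance and much nonlinear dependence. Some assumption on shape is necessary, as Section 3 shows.

Let the $N\ge 2k$ records be independent samples from a log-concave distribution. Let $v$ be the fraction of its variance in the first $r=\lfloor\log_2(N/k)\rfloor$ principal components, and let $\mathcal R$ be the fraction of variance that a release retains. Over all releases that keep the probability of linkage at most $1/k$, we prove

$$c\Big(\frac1k+v\Big)\;\le\;\sup\mathcal R\;\le\;\frac1k+C\Big(v\log\frac ev+\sqrt{\frac vk}\Big).\tag{1}$$

The constants do not depend on $N$, $k$, the dimension or the distribution. The term $1/k$ is roughly what one retains by forming groups without looking at the data. Thus the implicit dimensionality is the one given by principal component analysis, and a table of size $N$ pays for about $\log_2(N/k)$ components.

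Several earlier results are close to ours. For Gaussian data, a bound of this kind is to be expected from the classical rate-distortion function. Entropy bounds for log-concave vectors [23], combined with the slicing theorem [17], determine that function up to a constant number of bits per dimension. Anonymity allows only $O(\log(N/k))$ bits in total, which is typically far below this error. Eldan and Lehec [11] compare log-concave and Gaussian vectors through a martingale embedding, an idea that we also use, but their bounds lose factors that grow with the dimension. On the positive side, grouping approximately preserves average low-order marginals of any Boolean table [5], and private synthetic data can adapt to a small covering dimension [15].

Our main tool is Theorem 1. It concerns the Hessian $H$ of the moment potential [9], which gives a Stein kernel for the distribution [12]. For smooth log-concave distributions with covariance $\Sigma$, it states that $E\operatorname{tr}H^p\le p^p\operatorname{tr}\Sigma^p$ for every $p\ge1$. Klartag [16] bounded the moments of $H$ in one fixed direction. The case $p=2$, with the better constant 2, is due to Chen and Klartag [8] and Letwin [20]. We take from them the idea of using the symmetry of third derivatives. We reach all $p$ through a matrix entropy inequality and an optimization over linear images of the distribution. The growth rate in $p$ is what gives the sharp logarithm in (1).

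The paper is organized as follows. Section 2 defines the model and proves (1). Section 3 treats Gaussian, exponential and clustered data, and shows that both ends of (1) are attained up to constants. Section 4 contains the conclusions.

## 2 The Privacy Model

As in [1], every attribute is treated as a quasi-identifier. The records are independent with common law $\mu$. Unless stated otherwise, $\mu$ is log-concave, with mean zero and positive total variance. We assume $k\ge2$ and $N\ge2k$. The letters $c,C$ denote positive absolute constants, and unmarked logarithms are natural.

| Notation | Definition |
|---|---|
| $\mathcal D=(X_1,\dots,X_N)$ | The table of records in $\mathbb R^d$ |
| $\Sigma$ | Covariance matrix of $\mu$ |
| $\lambda_1\ge\lambda_2\ge\cdots$ | Eigenvalues of $\Sigma$, padded with zeros |
| $S$ | Total variance $\operatorname{tr}\Sigma$ |
| $r$ | $\lfloor\log_2(N/k)\rfloor$ |
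| $v$ | $(\lambda_1+\dots+\lambda_r)/S$ |
| $\Phi(w)$ | $w\log(e/w)+\sqrt{w/k}$, for $0<w\le1$ |
| $I(\cdot\,;\cdot)$ | Mutual information |

Table 1: Notation

The function $\Phi$ is increasing, and $\Phi(\min\{1,Aw\})\le A\Phi(w)$ for $A\ge1$. We use two standard consequences of Borell's lemma [6]. For $X\sim\mu$ and every vector $u$, we have $E|\langle X,u\rangle|\ge c\,(E\langle X,u\rangle^2)^{1/2}$ and $E|X|^4\le CS^2$.

**Definition 1** *Let $J$ be uniform on $\{1,\dots,N\}$ and independent of $\mathcal D$. A release is any random variable $Y$ defined jointly with $(\mathcal D,J)$. Put $\pi_j=P(J=j\mid Y,\mathcal D)$. The release is **k-unlinkable** if $\pi_j\le1/k$ for all $j$, almost surely. Its **retention** is*

$$\mathcal R=\frac1S\,E\Big|\sum_j\pi_jX_j\Big|^2 .$$

Here $Y$ is the published row of a random individual. It may depend on the whole table in any way. The quantity $(1-\mathcal R)S$ is the least mean squared error with which $X_J$ can be estimated from $Y$, even by someone who holds the table.

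Every partition into groups of at least $k$ records gives a k-unlinkable release, in which $Y$ is the group of $J$. The best estimate is then the group centroid, and $1-\mathcal R$ is the expected sum-of-squares loss of microaggregation [10], divided by $NS$.

We begin with the lower bound. It uses median splits, as in [19], along the principal axes of $\mu$.

**Lemma 1** *Some partition into groups of at least $k$ records has $\mathcal R\ge c(1/k+v)$.*

**Proof:** A partition into $\lfloor N/k\rfloor$ groups chosen without looking at the data has $\mathcal R=\lfloor N/k\rfloor/N\ge1/(2k)$. It remains to achieve $cv$.

For $i=1,\dots,\min\{r,d\}$, sort every current group by the $i$th principal coordinate $x$, and split it into two halves that are as equal as possible. The final groups have at least $\lfloor N/2^r\rfloor\ge k$ members.

Consider one split, with sizes $n_\pm$ and means $\bar x_\pm$. One of the halves has constant sign. By symmetry, suppose that the upper half is nonnegative. In the lower half, $|x|=2\max\{x,0\}-x\le2\bar x_+-x$. Since $n_-\le2n_+$, we get

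$$\sum|x|\le5\,(n_+|\bar x_+|+n_-|\bar x_-|).$$

Sum over the groups and apply Cauchy-Schwarz. After step $i$, the mean squared centroid in coordinate $i$ is at least $(\frac1{5N}\sum|x|)^2$, where the sum is now over the table. Its expectation is at least $c\lambda_i$, and later splits cannot decrease it. Summing over $i$ completes the proof. ∎

For the upper bound, we first turn unlinkability into a limit on information. This step does not use log-concavity, and the records may lie in any standard Borel space.

**Lemma 2** *Let the release be k-unlinkable, and put $t=\lfloor k/2\rfloor$. There are exchangeable variables $\xi_0,\dots,\xi_t$, each with law $\mu$, such that $I(\xi_0;\xi_1,\dots,\xi_t)\le7r$ and, for every square-integrable vector function $f$,*

$$E\Big|\sum_j\pi_jf(X_j)\Big|^2\le\frac1kE|f(\xi_0)|^2+\frac{k-1}k\,E\langle f(\xi_0),f(\xi_1)\rangle .\tag{2}$$

**Proof:** A probability vector with entries at most $1/k$ is a mixture of uniform distributions on $k$-sets. Draw a $k$-set from such a mixture for $\pi$, list it in random order as $J_0,\dots,J_{k-1}$, and put $\xi_i=X_{J_i}$. These variables are exchangeable. Given $\mathcal D$, the index $J_0$ is uniform, so each $\xi_i$ has law $\mu$. By Jensen's inequality, the left side of (2) is at most $E|\frac1k\sum_if(\xi_i)|^2$, which equals the right side.

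Given $\mathcal D$, each ordered tuple of distinct indices has probability at most $1/(N(k-1)!)$. Summing over tuples shows that $(\xi_0,\dots,\xi_{k-1})$ has density at most $\binom{N-1}{k-1}$ with respect to $\mu^{\otimes k}$. Put $a_i=I(\xi_i;\xi_0,\dots,\xi_{i-1})$. The chain rule gives

$$\sum_{i=1}^{k-1}a_i\le\log\binom{N-1}{k-1}\le(k-1)\log\frac{2eN}k .$$

By exchangeability, $a_i$ is nondecreasing. Hence $a_t\le2\log(2eN/k)\le7r$. ∎

We must now show that records which share little information are nearly uncorrelated. For a subgaussian distribution this would be routine. Log-concave distributions can have exponential tails, so we will split them into subgaussian layers.

Call $\mu$ *regular* if it has mean zero and density $e^{-U}$ on $\mathbb R^d$, where $U$ is smooth and $aI\preceq\nabla^2U\preceq bI$ for some $0<a\le b$. The next lemma supplies the moment potential of [9] with two-sided bounds. We include the short proof for completeness.

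**Lemma 3** *If $\mu$ is regular, there is a smooth $\varphi$ with $b^{-1}I\preceq\nabla^2\varphi\preceq a^{-1}I$ such that $\nu=e^{-\varphi}dx$ is a probability measure and $\nabla\varphi$ maps $\nu$ to $\mu$.*

**Proof:** Let $\mathcal K$ be the set of functions $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $b^{-1}I\preceq\nabla^2\psi\preceq a^{-1}I$ in the weak sense. This set is convex and compact in $C^1_{\rm loc}$. For $\psi\in\mathcal K$, let $\nabla\tilde\psi$ be the optimal transport map from the normalized measure $e^{-\psi}$ to $\mu$.

Caffarelli's contraction theorem [7] states that the optimal map is $\sqrt{\alpha/\beta}$-Lipschitz when the source potential has Hessian at most $\alpha I$ and the target potential has Hessian at least $\beta I$. Applied to this map and its inverse, it gives $b^{-1}I\preceq\nabla^2\tilde\psi\preceq a^{-1}I$. Translating $\tilde\psi$ to have minimum zero at the origin therefore defines a map of $\mathcal K$ into itself. The map is continuous, by uniqueness of optimal transport, so it has a fixed point $\psi$.

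For some $z$, the map $x\mapsto\nabla\psi(x-z)$ then sends the normalized measure $e^{-\psi}$ to $\mu$. Since $\mu$ has mean zero,

$$\int\nabla\psi(x-z)e^{-\psi(x)}dx=0=\int\nabla\psi(x)e^{-\psi(x)}dx .$$

Strict monotonicity of $\nabla\psi$ forces $z=0$. Add a constant to $\psi$ to obtain $\varphi$. It solves

$$\log\det\nabla^2\varphi=U(\nabla\varphi)-\varphi,\tag{3}$$

and interior regularity for the Monge-Ampère equation [13] makes it smooth. ∎

Until the end of Theorem 1, $\mu$ is regular and $E$ denotes integration against $\nu$. Write $H=\nabla^2\varphi$, let $H^{ij}$ be the entries of $H^{-1}$, and use subscripts on functions for derivatives. Integration by parts gives $EH=\Sigma$. Define

$$Lf=\sum_{i,j}H^{ij}f_{ij}-\sum_jU_j(\nabla\varphi)f_j,\qquad\Gamma(f,g)=\sum_{i,j}H^{ij}f_ig_j .$$

These operations also apply to matrix-valued functions, with matrix products in $\Gamma$. As in [16], differentiating (3) shows that $E[gLf]=-E\,\Gamma(f,g)$ for compactly supported $g$, and that

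$$L\nabla\varphi=-\nabla\varphi,\qquad LH=-H+Q+H\,\nabla^2U(\nabla\varphi)\,H,\tag{4}$$

where $Q_{lm}=\operatorname{tr}(H^{-1}\partial_lH\,H^{-1}\partial_mH)$ is positive semidefinite.

Thus $L$ is the weighted Laplacian of $\mathbb R^d$ with Riemannian metric $H$ and measure $\nu$. This metric is complete by Lemma 3. Kolesnikov [18] computed its Bakry-Émery Ricci tensor to be

$$\tfrac14Q+\tfrac12H+\tfrac12H\,\nabla^2U(\nabla\varphi)\,H\;\succeq\;\tfrac12H .\tag{5}$$

The following consequence of (5) is a matrix form of the Bakry-Émery theorem. Results of this type are due to Li, Junge and LaRacuente [21]. We prove the version that we need.

**Lemma 4** *Let $F$ be a smooth symmetric matrix function whose eigenvalues lie in a compact subinterval of $(0,\infty)$. Suppose that $E|\nabla F|^2<\infty$, and put $M=EF$. Then*

$$E\operatorname{tr}(F\log F)-\operatorname{tr}(M\log M)\le E\operatorname{tr}\Gamma(F,\log F).$$

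**Proof:** Replacing $F$ by $\chi F+(1-\chi)I$ for expanding cutoffs $\chi$, we may assume that $F$ is constant outside a compact set. Put

$$q(F,A)=\int_0^\infty\operatorname{tr}\big[A(F+sI)^{-1}A(F+sI)^{-1}\big]\,ds .$$

This is a nonnegative quadratic form in the symmetric matrix $A$, and it is jointly convex in $(F,A)$ by a theorem of Lieb [22]. The integrand on the right side of the lemma is $\mathcal J(F)=\sum_iq(F,dF(e_i))$, for any frame $(e_i)$ that is orthonormal in the metric $H$.

Let $P_s=e^{sL}$, and let $x_s$ be the associated diffusion started at $x$. On a complete manifold satisfying (5), the derivative formula [26, Section 2.2] states that $d(P_sF)_x(e)$ is the expectation of $dF_{x_s}(\Theta_se)$. Here the damped parallel transport $\Theta_s$ is a random linear map of norm at most $e^{-s/2}$. Jensen's inequality for $q$ gives

$$\mathcal J(P_sF)\le e^{-s}P_s\mathcal J(F).$$

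The derivative of $E\operatorname{tr}(P_sF\log P_sF)$ is $-E\mathcal J(P_sF)$, and $P_sF\to M$ in $L^2(\nu)$. Integrating over $s\ge0$ proves the lemma. ∎

**Lemma 5** *For $p\ge1$ and $M=EH^p$, we have*

$$p\,E\operatorname{tr}(H^p\log H)\le\operatorname{tr}(M\log M)+p\operatorname{tr}M .\tag{6}$$

**Proof:** Put $u=\frac1p\operatorname{tr}H^p$. By (4) and the convexity of $U$,

$$Lu\ge-\operatorname{tr}H^p+G,\qquad G=\operatorname{tr}(H^{p-1}Q)+\operatorname{tr}\Gamma(H^{p-1},H).$$

Fix a point, and rotate the coordinates so that $H$ is diagonal there, with entries $h_i$. The numbers $\gamma_{ijl}=\varphi_{ijl}^2/(h_ih_jh_l)$ are symmetric in all three indices. The derivative of a matrix function is given by divided differences, which we read as derivatives when $h_i=h_j$. Hence

$$G=\sum_{i,j,l}\gamma_{ijl}\Big(h_l^p+h_ih_j\frac{h_i^{p-1}-h_j^{p-1}}{h_i-h_j}\Big)=\sum_{i,j,l}\gamma_{ijl}\,\frac{h_i+h_j}2\cdot\frac{h_i^p-h_j^p}{h_i-h_j}.$$

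For the second equality we used the symmetry to replace $h_l^p$ by $(h_i^p+h_j^p)/2$. Similarly,

$$\operatorname{tr}\Gamma(H^p,\log H)=\sum_{i,j,l}\gamma_{ijl}\,h_ih_j\,\frac{\log h_i-\log h_j}{h_i-h_j}\cdot\frac{h_i^p-h_j^p}{h_i-h_j}\le G .$$

The inequality holds because $h_ih_j(\log h_i-\log h_j)/(h_i-h_j)\le\sqrt{h_ih_j}\le(h_i+h_j)/2$.

By the bounds in Lemma 3, both $|\nabla H|^2$ and $|\nabla u|^2$ are at most a constant times $G$. Take cutoffs $0\le\chi_m\le1$ that increase to 1 and have gradient $O(1/m)$. Multiply the inequality for $Lu$ by $\chi_m^2$ and integrate by parts. This gives

$$E[\chi_m^2G]\le\operatorname{tr}M+O(1/m)\,(E[\chi_m^2G])^{1/2},$$

where the implied constant may depend on $\mu$ and $p$ but not on $m$. Letting $m\to\infty$ yields $EG\le\operatorname{tr}M$. Lemma 4 therefore applies to $F=H^p$, and its right side is at most $p\operatorname{tr}M$. ∎

For scalar functions, an inequality like (6) can be integrated in $p$ by the argument of Gross [14]. For matrices, the term $\operatorname{tr}(M\log M)$ is an obstacle, since it depends on the whole spectrum of $M$. We remove the obstacle by passing to the worst linear image of $\mu$, for which $M$ is known exactly.

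**Theorem 1** *If $\mu$ is regular with covariance $\Sigma$, then for every real $p\ge1$,*

$$E\operatorname{tr}H^p\le p^p\operatorname{tr}\Sigma^p .$$

**Proof:** Put $K=\Sigma^{-1/2}H\Sigma^{-1/2}$, so that $EK=I$. For $B\succeq0$, put $H_B=B^{1/2}KB^{1/2}$.

When $B$ is invertible, the image of $\mu$ under $A=B^{1/2}\Sigma^{-1/2}$ is regular. It has the moment potential $\varphi(A^\top x)$, up to a constant, and the Hessian of this potential has the law of $H_B$. So (6) holds with $H_B$ in place of $H$. By continuity it also holds for singular $B$, with $0\log0=0$.

For $B\ne0$, define

$$\psi(p,B)=\frac1p\log\frac{E\operatorname{tr}H_B^p}{\operatorname{tr}B^p},\qquad\Psi(p)=\max_B\psi(p,B).$$

The function $\psi$ is unchanged by scaling $B$. Both $\psi$ and $\partial_p\psi$ are continuous on $[1,\infty)\times\{B\succeq0:\operatorname{tr}B=1\}$. Hence the maximum exists and $\Psi$ is locally Lipschitz. Also $\Psi(1)=0$.

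Fix $p>1$ and a maximizer $B$, scaled so that $\operatorname{tr}B^p=1$. Put $M=EH_B^p$ and $\theta=\operatorname{tr}M$. For a symmetric matrix $D$, consider $B_\varepsilon=B^{1/2}(I+\varepsilon D)^2B^{1/2}$. The matrices $B_\varepsilon$ and $H_{B_\varepsilon}$ have the same eigenvalues as

$$(I+\varepsilon D)B(I+\varepsilon D)\quad\text{and}\quad(I+\varepsilon D)H_B(I+\varepsilon D),$$

respectively. The derivative of $\psi(p,B_\varepsilon)$ vanishes at $\varepsilon=0$, which gives $\operatorname{tr}(DM)=\theta\operatorname{tr}(DB^p)$. Since $D$ is arbitrary, $M=\theta B^p$. Inequality (6) now reads

$$\frac1\theta E\operatorname{tr}(H_B^p\log H_B)-\operatorname{tr}(B^p\log B)\le\frac{\log\theta}p+1 .$$

Therefore

$$\partial_p\psi(p,B)\le-\frac{\log\theta}{p^2}+\frac1p\Big(\frac{\log\theta}p+1\Big)=\frac1p .$$

If $\Psi$ is differentiable at $p$, its derivative equals $\partial_p\psi(p,B)$, because $\Psi-\psi(\cdot,B)$ has a minimum there. Thus $\Psi(p)\le\log p$. Taking $B=\Sigma$, for which $H_B=H$, proves the theorem. ∎

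We now drop the regularity assumption, and $E$ again denotes ordinary expectation. Call a distribution *$(\lambda,S)$-bounded* if its second moment is at most $S$ and it is a countable mixture of mean-zero log-concave distributions, each with covariance at most $\lambda I$.

**Lemma 6** *Every $(\lambda,S)$-bounded distribution is the law of an $L^2$-convergent sum $\sum_{j\ge0}Z_j$ with the following properties.*

*(a) For every finitely supported sequence of vectors $\theta_j$,*

$$E\exp\sum_j\langle\theta_j,Z_j\rangle\le\exp\Big(\frac\lambda2\sum_j2^j|\theta_j|^2\Big).$$

*(b) The tails $T_j=\sum_{l\ge j}Z_l$ satisfy $E|T_j|^2\le S\min\{1,Ce^{-2^j/8}\}$.*

**Proof:** Both properties pass to mixtures, so it suffices to treat one component. Suppose first that it is regular. Let $x_s$ be the stationary diffusion with generator $L$, driven by a Brownian motion $W$. Put $y_s=\nabla\varphi(x_s)$ and $H_s=H(x_s)$. By (4) and Itô's formula, $dy_s=-y_s\,ds+\sqrt{2H_s}\,dW_s$. Hence, for any horizon $m$,

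$$y_m-e^{-m}y_0=\int_0^me^{s-m}\sqrt{2H_s}\,dW_s .$$

Let $\Pi_{0,s}$ be the spectral projection of $H_s$ for the interval $[0,\lambda]$. For $j\ge1$, let $\Pi_{j,s}$ be the projection for $(2^{j-1}\lambda,2^j\lambda]$. Define

$$Z_j=\int_0^me^{s-m}\sqrt{2H_s}\,\Pi_{j,s}\,dW_s .$$

The projections are mutually orthogonal. The martingale that defines $\sum_j\langle\theta_j,Z_j\rangle$ therefore has quadratic variation at most $\lambda\sum_j2^j|\theta_j|^2$, which proves (a).

By the Itô isometry, the $Z_j$ are orthogonal in $L^2$, and $E|T_j|^2\le E\operatorname{tr}H\le S$. For $j\ge3$, put $u=2^{j-1}$ and $p=u/e$. Theorem 1 and the bound $\operatorname{tr}\Sigma^p\le\lambda^{p-1}S$ give

$$E|T_j|^2\le E\operatorname{tr}\big(H\,\mathbf 1_{H>u\lambda}\big)\le(u\lambda)^{1-p}p^p\lambda^{p-1}S=S\,u\,e^{-u/e}.$$

This proves (b).

A general component is a weak limit of regular distributions $\mu_m$ that satisfy the same bounds on the covariance. To obtain them, convolve with a narrow Gaussian, multiply the density by a wide Gaussian, recenter, and rescale by a factor tending to 1. Apply the construction to $\mu_m$ with horizon $m$. By (a), a subsequence of the resulting sequences $(Z_j)$ converges in law. Fatou's lemma preserves (a), and it preserves the bound (b) for finite blocks of the sum. That bound is uniform in $m$, so the limiting series converges in $L^2$ and has the required law. ∎

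**Lemma 7** *Let $\xi_0,\dots,\xi_t$ be exchangeable, with a $(\lambda,S)$-bounded common law. Suppose that $I(\xi_0;\xi_1,\dots,\xi_t)\le\kappa$, where $\kappa>0$, and put $w=\min\{1,\kappa\lambda/S\}$. Then*

$$E\langle\xi_0,\xi_1\rangle\le CS\Big(w\log\frac ew+\sqrt{\frac wt}\Big).$$

**Proof:** The claim is trivial when $w=1$, so assume $w<1$. Given $\xi_0,\dots,\xi_t$, draw the layers $Z^i=(Z^i_j)_j$ of each $\xi_i$ independently, from their conditional law in Lemma 6. The sequences $Z^i$ are exchangeable, and $I(Z^0;Z^1,\dots,Z^t)\le\kappa$ by data processing.

Let $\theta_l$ be functions of $Z^1,\dots,Z^t$. As in [24], the variational formula for relative entropy and property (a) give, for every $s>0$,

$$s\sum_lE\langle Z^0_l,\theta_l\rangle\le\kappa+\frac{s^2\lambda}2\sum_l2^lE|\theta_l|^2 .$$

Optimizing over $s$ yields

$$\sum_lE\langle Z_l^0,\theta_l\rangle\le\Big(2\kappa\lambda\sum_l2^lE|\theta_l|^2\Big)^{1/2}.\tag{7}$$

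We apply this to finite sums and then pass to the limit using (b).

Put $s_j=E|T^0_j|^2$, $\rho_j=E\langle T_j^0,T_j^1\rangle$ and $g=\sup_j\rho_j/S$. Then $0\le g\le1$, and we may assume $g>0$. Let $\bar T_l=\frac1t\sum_{i=1}^tT_l^i$. Telescoping and exchangeability give

$$\rho_j=\sum_{l\ge j}E\langle Z_l^0,\bar T_l+\bar T_{l+1}\rangle,\qquad E|\bar T_l|^2\le\frac{s_l}t+\min\{gS,s_l\}.$$

By (b), we have $\sum_l2^ls_l\le CS$ and $\sum_l2^l\min\{gS,s_l\}\le CSg\log(e/g)$. Apply (7) with $\theta_l=\bar T_l+\bar T_{l+1}$ for $l\ge j$, and take the supremum over $j$. We obtain

$$g^2\le Cw\Big(\frac1t+g\log\frac eg\Big).$$

Thus either $g\le\sqrt{2Cw/t}$ or $g\le2Cw\log(e/g)$. In the second case, either $g\le w$ or $g\le2Cw\log(e/w)$. Since $E\langle\xi_0,\xi_1\rangle=\rho_0\le gS$, the lemma follows. ∎

We now combine Lemmas 2 and 7, using $t\ge k/3$. If $f(X_1)$ has a $(\lambda,S')$-bounded law, then every k-unlinkable release satisfies

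$$E\Big|\sum_j\pi_jf(X_j)\Big|^2\le S'\Big(\frac1k+C\,\Phi\big(\min\{1,r\lambda/S'\}\big)\Big).\tag{8}$$

The main result follows.

**Theorem 2** *Let $k\ge2$, and let $N\ge2k$ records be drawn independently from a log-concave distribution. Every k-unlinkable release satisfies*

$$\mathcal R\le\frac1k+C\Big(v\log\frac ev+\sqrt{\frac vk}\Big).$$

*Some partition into groups of at least $k$ records satisfies $\mathcal R\ge c(1/k+v)$.*

**Proof:** The second statement is Lemma 1. For the first, let $P$ be the projection onto the first $r$ principal components. By Jensen's inequality, $E|\sum_j\pi_jPX_j|^2\le vS$. The vector $(I-P)X_1$ is log-concave, and its covariance is at most $\lambda_{r+1}I\preceq(vS/r)I$. So it is $(vS/r,S)$-bounded, and (8) bounds its contribution by $S(1/k+C\Phi(v))$. The two contributions are orthogonal, so they add. ∎

For a grouping method, the same argument bounds the expected inner product between a random record and another random member of its group by $CS\Phi(v)$. Their mean squared distance is thus at least $1-C\Phi(v)$ times that of two independent records. This is a mean-square version of the main theorem of [1], valid for correlated attributes and growing $N$.

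The next corollary is informative even when $v$ is close to 1. It makes precise the conclusion of [1] that most of the data must be given up.

**Corollary 1** *For every $\eta>0$ there is an integer $A$, depending only on $\eta$, such that every k-unlinkable release in Theorem 2 satisfies*

$$(1-\mathcal R)S\ge\Big(1-\frac1k-\eta\Big)\sum_{i>Ar}\lambda_i .$$

**Proof:** Put $m=Ar$. We may assume $\lambda_m>0$ and $\eta<1-1/k$. Let $f$ shrink each of the first $m$ principal coordinates to variance $\lambda_m$ and leave the others unchanged. Then $f(X_1)$ is $(\lambda_m,S')$-bounded, where $S'=m\lambda_m+\sum_{i>m}\lambda_i$ is its variance. Also $r\lambda_m/S'\le1/A$.

By (8), the least mean squared error in estimating $f(X_J)$ is at least $S'(1-1/k-C\Phi(1/A))$. Since $f$ is a linear contraction, the error for $X_J$ is at least as large. Choose $A$ so that $C\Phi(1/A)\le\eta$ for all $k\ge2$. ∎

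Additive noise usually limits linkage on average, and not for every output. The bound extends to this weaker requirement.

**Corollary 2** *Let $N\ge2$ records be drawn independently from a log-concave distribution. Suppose that the best guess of $J$ from $(Y,\mathcal D)$ is correct with probability $\beta$. Let $v_N$ be the fraction of variance in the first $\lfloor\log_2N\rfloor$ principal components. Then*

$$\mathcal R\le C\Big(\beta^{1/3}+v_N\log\frac e{v_N}\Big).$$

**Proof:** We may assume $\beta<1/64$. Put $k=\lceil\beta^{-1/3}\rceil$. Since $\beta\ge1/N$, we have $2\le k\le N/2$. Let $\mathcal A$ be the event that $\max_j\pi_j>1/k$. Since $E\max_j\pi_j=\beta$, we have $P(\mathcal A)\le2\beta^{2/3}$. By Cauchy-Schwarz and $E|X|^4\le CS^2$, this event contributes at most $C\beta^{1/3}$ to $\mathcal R$.

Define a new release that equals $Y$ when $\mathcal A$ fails and an independent fair coin shows heads, and is blank otherwise. Given $\mathcal D$, the blank has probability at least $1/2$, so its posterior probabilities are at most $2/N\le1/k$. The new release is therefore k-unlinkable, and it retains at least half of the contribution from outside $\mathcal A$. Apply Theorem 2, with $v\le v_N$ and $\sqrt{v/k}\le(v+1/k)/2$. ∎

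## 3 Analysis of Specific Distributions

We now examine particular distributions. The first two show that neither end of (1) can be improved by more than a constant factor.

**Corollary 3** *For Gaussian data with any covariance, the best retention of a k-unlinkable release lies between $c(1/k+v)$ and $C(1/k+v)$.*

**Proof:** A Gaussian vector with covariance at most $\lambda I$ satisfies Lemma 6 with the single layer $Z_0$. The proof of Lemma 7 then gives $g^2\le Cw(1/t+g)$, with no logarithm. The rest of the proof of Theorem 2 is unchanged. ∎

**Lemma 8** *Let $h\ge2$ and $b\ge1$ be integers, and put $d=bh$ and $N=4kh^b$. Let the attributes be independent standard exponential variables, centered to have mean zero. Then $v$ is of order $(\log h)/h$, and some partition into groups of at least $k$ records has $\mathcal R\ge c\,v\log(e/v)$.*

**Proof:** The covariance is the identity and $r$ is of order $b\log h$, which gives the estimate for $v$. Divide the attributes into $b$ blocks of size $h$. Label each of the first $N/2$ records by the position of its largest attribute in each block. The $h^b$ labels are equally likely. Every label held by at least $k$ of these records defines a group, and all remaining records form one more group.

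A labeled record shares its label with a binomial number of others, whose mean and median are at least $2k-1$. So it belongs to a labeled group with probability at least $1/2$. Given the labels, each of the $b$ selected attributes has mean $\sum_{i=2}^h1/i\ge c\log h$. Jensen's inequality gives $\mathcal R\ge c\,(\log h)^2/h$, which is at least a constant times $v\log(e/v)$. ∎

Taking $k\ge h$ and letting $h$ grow shows that the logarithm in Theorem 2 is necessary.

The experiments in [1] use Gaussian clusters, and a mixture of clusters need not be log-concave. Our bound still applies to the variation within the clusters, however many there are.

**Corollary 4** *Let the records be independent copies of a mean-zero vector $X=m_Z+\xi$, where $Z$ is a discrete cluster label. Suppose that, given $Z$, the vector $\xi$ is log-concave with mean zero and covariance at most $\lambda I$. Put $S_b=E|m_Z|^2<\infty$, $S_w=E|\xi|^2>0$ and $w=\min\{1,r\lambda/S_w\}$. Then every k-unlinkable release satisfies*

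$$\sqrt{\mathcal RS}\le\sqrt{S_b}+\sqrt{S_w\big(1/k+C\Phi(w)\big)} .$$

**Proof:** Attach a cluster label to each record, drawn from its conditional law independently of $(J,Y)$. This does not change $\pi$. Apply (8) to the part $\xi$, apply Jensen's inequality to the part $m_Z$, and combine them by the triangle inequality in $L^2$. ∎

When $k$ is large and $w$ is small, a release therefore retains little beyond the variance of the cluster centers. This is consistent with the observation in [1] that clustering helps anonymization without removing the curse.

Finally, the covariance alone cannot determine the loss for arbitrary distributions. The uniform distribution on the $2d$ points $\pm\sqrt d\,e_i$ has identity covariance. Take $N=kd^2$ and let $d$ grow. Then $v=O((\log d)/d)$, but with probability tending to 1 every point occurs at least $k$ times, and the table is already k-anonymous.

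## 4 Conclusions and Summary

For independent records from a log-concave distribution, the cost of anonymity is governed by the covariance spectrum. Let $v$ be the share of variance in the first $\lfloor\log_2(N/k)\rfloor$ principal components. Up to absolute constants, the best k-unlinkable release retains between $1/k+v$ and $1/k+v\log(e/v)$ of the variance, and both ends occur. This gives the implicit dimensionality of [1] a precise meaning for this class. It also shows that the curse does not depend on the method: no k-unlinkable perturbation improves on simple grouping by more than a factor $O(\log(e/v))$.

These conclusions concern the squared error on individual records, against an adversary who knows every attribute. They do not rule out accurate estimation of aggregate statistics from perturbed data, which is the other side of the conjecture in [1]. Nor do they cover discrete data such as market baskets. For such data, finding a natural condition to replace log-concavity remains open.
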